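# On the optimal maintenance of inexact Jacobians in SQP methods for constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact SQP method keeps an approximate constraint Jacobian, tests it along its steps, and repairs it when a test fails. We compare the number of Jacobian products spent on repairs with the least total rank of the changes by which a scheme that knows all Jacobians in advance can stay within a tolerance $\delta$. The tests use the tolerance $C\delta$.

Suppose that steps in $N$ variables are measured in the Euclidean norm and $m$ constraints in the maximum norm. Let $C$ be fixed with $1+\sqrt\ell<C<1+\sqrt{\ell+1}$ for an integer $\ell\ge0$. We prove that the best possible ratio of the two quantities has order $\min\{N^{1/\ell},m^{1/(\ell+1)}\}$, up to a factor logarithmic in the variation of the Jacobians relative to $\delta$. A deterministic algorithm attains this ratio, and no randomized strategy does better on worst-case sequences of Jacobians and tests.

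For $C$ of order $\sqrt{\log N}$, the ratio is $O(\log^3N)$ times the same logarithm, for every norm on the constraints. This bound carries over to a penalty SQP method for problems with Lipschitz gradients.

## 1 Introduction

The problems studied here are nonlinear programs

$$\min_{x\in\mathbb R^N} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{1}$$

with $N\ge2$ and smooth functions $f$ and $c=(c_{\mathcal E},c_{\mathcal I}):\mathbb R^N\to\mathbb R^m$. Write $J(x)$ for the Jacobian of $c$. Algorithmic differentiation delivers a product $J(x)s$ or $J(x)^\top w$ for a small multiple of the cost of $c(x)$. A dense Jacobian takes $\min\{N,m\}$ such products. When $c$ contains a simulation, as it does for periodic adsorption processes, this work can exceed everything else in the optimization.

Walther and Biegler [15] therefore build the subproblems of a trust-region SQP-filter method from an approximation $A$ of the Jacobian, maintained by the rank-one update of [10]. Each step is checked against an exact product, and a failed check calls an Improvement Algorithm. Their implementation responds by recomputing the whole Jacobian, and they ask for a less expensive response.

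This paper determines how good such a response can be. The yardstick is a clairvoyant scheme. It sees all Jacobians of the run in advance, stays within $\delta$ of each, and pays only the rank of its changes. Call its least cost $\mathrm{OPT}$. No schedule of re-evaluations and low-rank updates with this accuracy has a smaller total rank. An actual strategy sees only products, but is allowed the tolerance $C\delta$.

Our main result, Theorem 5.3, concerns Euclidean steps and the maximum norm on the constraints. This is the norm used in [15] for the constraint violation and for the accuracy of the inequalities. Fix $C>1$ such that $(C-1)^2$ is not an integer, and let the Jacobians differ from one another by at most $\Gamma\delta$, where $\Gamma\ge C+1$. Up to a factor $\log\Gamma$ and constants depending on $C$, the best worst-case ratio between the repair cost and $\mathrm{OPT}$ is

$$\min\big\{N^{1/\ell},\;m^{1/(\ell+1)}\big\},\qquad \ell=\lfloor (C-1)^2\rfloor . \tag{2}$$

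Here $N^{1/0}=\infty$. For square Jacobians, the exponent drops from $1$ to $1/2$ at $C=2$, to $1/3$ at $C=1+\sqrt2$, and so on. Recomputation after every failure has ratio at least $\min\{N,m\}$, as a single large change of rank one shows.

For $C=1+2\sqrt{\lceil\log_2N\rceil}$, our algorithm has ratio $O(\log^3N\,\log(\Gamma+2))$ for every norm on the constraints. The upper bounds hold on each individual run and need no assumption on the rank, sparsity or conditioning of the Jacobians. The lower bound concerns the maintenance problem with arbitrary sequences of Jacobians and tests. It is not a lower bound for solving (1).

Reuse of derivative matrices has mostly been analyzed through worst-case rates. Doikov, Chayti, and Jaggi [7] re-evaluate Hessians periodically, and Mokhtari and Patitucci [12] refresh columns in a cyclic order. Karmarkar, O'Carroll, and Sidford [11] learn a model of a matrix from failed directional checks and count the failures with the Frobenius norm. Woodruff and Zhou [16] bound the total change of low-rank approximations of a growing matrix.

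Comparison with a clairvoyant scheme goes back to Sleator and Tarjan [14]. The closest results of this kind that we know are those of Yi and Zhang [17], who track a fully observed vector and pay one unit per change, and of Bhattacharya et al. [4], who pay for $\ell_1$ movement under packing and covering constraints. In our problem the matrix is seen only through products, and one unit of the benchmark's cost can alter every entry.

Several tools are borrowed. The geometric refresh schedule follows Bentley and Saxe [3], and the removal of heavy eigenvectors resembles [9]. The determinant argument is related to those for linear bandits [1] and greedy reduced bases [6]. The damped row correction is in the spirit of [2]. The lower bound combines nested time scales, as in [8], with Gaussian conditioning, as in [13].

Sect. 2 defines the tests, the cost and the benchmark. Sect. 3 states an SQP method and the new Improvement Algorithm, both of which are analyzed in Sect. 4. Sect. 5 proves the lower bound and the law (2). Sect. 6 draws conclusions.

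## 2 The inexact setting

Let $\|\cdot\|$ be the Euclidean norm and $|\cdot|$ a fixed norm on $\mathbb R^m$ with dual norm $|\cdot|_*$. For $E\in\mathbb R^{m\times N}$ put

$$|E|:=\max_{\|s\|=1}|Es|=\max_{|w|_*=1}\|E^\top w\|.$$

For the maximum norm, $|E|$ is the largest Euclidean length of a row.

A run consists of finitely many rounds $t=1,2,\dots$ with Jacobians $J_t$. The approximation $A$ starts as a known matrix $J_0$.

**Definition 2.1 (Accuracy Tests).** *In round $t$, a forward test $s\in\mathbb R^N$ or an adjoint test $y\in\mathbb R^m$ is passed if, respectively,*

$$|(J_t-A)s|\le C\delta\|s\|\qquad\text{or}\qquad\|(J_t-A)^\top y\|\le C\delta|y|_* . \tag{3}$$

*Otherwise it is a failure.*

To relate this to [15], take $|z|=\max\{\|z_{\mathcal E}\|,\|z_{\mathcal I}\|_\infty\}$. Let a step with $\|s\|\le\Delta$ satisfy the constraints linearized with $A$, and let it pass the forward test. It then violates the exactly linearized constraints by at most $C\delta\Delta$. Thus (3) implies the accuracy requirement [15, Assumption 2.4] when $\delta$ is tied to the trust-region radius. Varying tolerances are covered by Corollary 4.7.

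**Definition 2.2 (Strategy and Cost).** *In each round the optimizer submits tests one at a time. They may depend on $J_t$, on $A$ and on the history. A strategy sees each test and its product with $J_t$. At any moment between tests it may evaluate further products $J_{t'}s$ or $J_{t'}^\top w$ with $t'\le t$, and it may change $A$ arbitrarily. Its cost is the number of failures plus the number of further products.*

Passed tests are not charged to the strategy, since the optimizer evaluates them in any case. Arithmetic is exact, and linear algebra with stored matrices is not counted.

**Definition 2.3 (Clairvoyant Cost).** *A sequence $(B_t)$ is admissible if $B_0=J_0$ and $|J_t-B_t|\le\delta$ for all $t$. We set*

$$\mathrm{OPT}:=\min\Big\{\sum_{t\ge1}\operatorname{rank}(B_t-B_{t-1})\;\Big|\;(B_t)\text{ admissible}\Big\}.$$

**Assumption 2.4 (Bounded Variation).** *One has $|J_t-J_{t'}|\le\Gamma\delta$ for all $t,t'\ge0$.*

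Our algorithm does not use the value of $\Gamma$.

**Definition 2.5 (Competitive Ratio).** *For the maximum norm, $\rho(N,m,C,\Gamma)$ is the infimum of all $\rho$ with the following property. Some strategy, possibly randomized, has expected cost at most $\rho\cdot\mathrm{OPT}$ for every sequence $(J_t)$ satisfying Assumption 2.4 and every rule for choosing tests.*

## 3 An Inexact SQP Method with Layered Model Improvement

We first give an optimizer that relies only on the tests (3). It uses a penalty function, which keeps its analysis short. Put

$$h(z):=\max\Big\{0,\ \max_{i\in\mathcal E}|z_i|,\ \max_{i\in\mathcal I}z_i\Big\}=\max\{y^\top z\mid \|y\|_1\le1,\ y_{\mathcal I}\ge0\}$$

and $\theta(x):=h(c(x))$. The tests refer to the maximum norm.

**Algorithm I: Inexact Penalty SQP Method**

0. **Initialization.** Choose $x_1$, $A=J_0$, $\nu>0$, $\delta>0$ and $C$. Set $\tau=C\delta$ and $t=1$. Fix $0<\beta\le\bar\beta$.

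1. **Step computation.** For a symmetric $H_t$ with $\beta I\preceq H_t\preceq\bar\beta I$, minimize
$$\nabla f(x_t)^\top s+\tfrac12s^\top H_ts+\nu\,h(c(x_t)+As).$$
Let $y\in\nu\,\partial h(c(x_t)+As)$ satisfy $\nabla f(x_t)+H_ts+A^\top y=0$.

2. **Accuracy test.** Test $s$ and then $y$ with $J_t=J(x_t)$. At the first failure, apply Algorithm II and go to 1.

3. **Optimality test.** If $\|s\|\le4\nu\tau/\beta$, return $\hat x=x_t+s$ and $y$.

4. **Next iterate.** Set $x_{t+1}=x_t+s$ and $t=t+1$, and go to 1.

The Improvement Algorithm keeps an orthogonal decomposition

$$\mathbb R^N=\mathcal V_1\oplus\dots\oplus\mathcal V_L$$

into *layers*, with orthogonal projections $\Pi_j$. All directions of one layer are measured with the same Jacobian. Lower layers are small and are refreshed often. Directions in which errors keep occurring are moved down to them.

Since the layers are orthogonal, errors inherited from $L$ different rounds accumulate only by a factor $\sqrt L$. This is the source of the square roots in the thresholds.

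The parameters are integers $L\ge1$ and $K\ge2$, a threshold $\kappa\ge1$, and a damping factor $\gamma\ge0$. The state also contains a counter $u$ and positive semidefinite matrices $Y_j$ with range in $\mathcal V_j$. Initially $\mathcal V_L=\mathbb R^N$, all other layers are $\{0\}$, all $Y_j$ vanish, and $u=0$.

**Algorithm II: Layered Improvement Algorithm** (called after a failure in round $t$)

1. **Witness.** If an adjoint test $y$ failed, set $s=(J_t-A)^\top y$ and evaluate $(J_t-A)s$. Otherwise let $s$ be the failed forward test. Choose $w$ with $|w|_*=1$ and $w^\top(J_t-A)s=|(J_t-A)s|$. For the maximum norm, take a signed coordinate vector. Evaluate $d=(J_t-A)^\top w$.

2. **Recording.** For each $j$ set $d_j=\Pi_jd$. If $d_j\ne0$, set $z_j=d_j/\|d_j\|$ and add $z_jz_j^\top$ to $Y_j$.

3. **Row correction.** Add $\gamma\,w\,d_L^\top$ to $A$.

4. **Refresh.** While some $Y_i$ has an eigenvalue $\lambda\ge\kappa$ with unit eigenvector $p$:

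   a. Subtract $\lambda pp^\top$ from $Y_i$ and replace $\mathcal V_i$ by $\mathcal V_i\cap p^\perp$.

   b. Increase $u$ by one. Let $j$ be the largest index in $\{1,\dots,L\}$ for which $K^{j-1}$ divides $u$.

   c. Replace $\mathcal V_j$ by $\mathcal V_1\oplus\dots\oplus\mathcal V_j\oplus\operatorname{span}\{p\}$. Set $\mathcal V_1,\dots,\mathcal V_{j-1}$ to $\{0\}$ and $Y_1,\dots,Y_j$ to zero.

   d. Add $(J_t-A)\Pi_j$ to $A$.

One pass through a–d is called a *refresh of index $j$*. For $j<L$ it takes $\dim\mathcal V_j$ forward products. For $j=L$ it sets $A=J_t$, which takes $\min\{N,m\}$ products.

If an adjoint test fails, the vector $s$ in Step 1 satisfies

$$|y|_*\,|(J_t-A)s|\ge\|s\|^2>C\delta|y|_*\|s\|.$$

So $s$ violates the forward test in both cases, and Step 1 always gives

$$\|d\|>C\delta. \tag{4}$$

For an integer $\ell$ and $\eta\in(0,1]$ we use two parameter choices.

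- **Variant A** (any norm, $\ell\ge1$): $L=\ell$, $K=\lceil N^{1/\ell}\rceil$, $\kappa=1$, $\gamma=0$. We require $C\ge1+(1+\eta)\sqrt\ell$.
- **Variant B** (maximum norm, $\ell\ge0$): $L=\ell+1$, $K=\lceil(16Lm/\eta^3)^{1/L}\rceil$, $\kappa=K$, $\gamma=\eta/4$. We require $C\ge1+(1+\eta)\sqrt\ell+2\eta$.

Variant B affords one more layer at almost the same tolerance, because its row corrections gradually remove the error inherited by the top layer.

## 4 Complexity analysis

Throughout, $n$ denotes the number of failures in an arbitrary finite initial part of the run.

**Lemma 4.1 (Cost per Failure).** *For both variants, $u\le Ln/\kappa$, and the cost is at most $(3+L^2K/\kappa)\,n$.*

**Proof:** A failure adds at most $L$ to $\sum_j\operatorname{tr}Y_j$, and a refresh removes at least $\kappa$. This proves the first claim and shows that Step 4 terminates.

Let $j<L$. The space $\mathcal V_1\oplus\dots\oplus\mathcal V_j$ is trivial at the start and after every refresh whose number is divisible by $K^j$. Any other refresh raises its dimension by at most one. Hence a refresh of index $j$ takes at most $K^j$ products. This also holds for $j=L$, because $\min\{N,m\}\le K^L$.

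At most $u/K^{j-1}$ refreshes have index $j$, so all refreshes together take at most $LKu$ products. Each failure costs one unit itself and at most two products in Step 1. □

For Lemmas 4.2–4.5, scale the matrices so that $\delta=1$. Fix an optimal admissible sequence $(B_t)$ and put $E_t:=J_t-B_t$. Then $E_0=0$ and $|E_t|\le1$.

The refreshes of index at least $j$ cut the run into *epochs of layer $j$*. A failure belongs to the epoch in which its Step 2 is executed, and all quantities attached to it are evaluated at that moment.

When an epoch begins in round $t_0$, with $t_0=0$ for the first epoch, set $\hat B_j=B_{t_0}$ and $\hat E_j=E_{t_0}$. These matrices stay fixed during the epoch, except that Step 3 in round $t$ is accompanied by

$$\hat B_L\leftarrow\hat B_L+\gamma ww^\top(B_t-\hat B_L),\qquad \hat E_L\leftarrow\hat E_L+\gamma ww^\top(E_t-\hat E_L). \tag{5}$$

For a failure in round $t$ define

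$$b_j:=(B_t-\hat B_j)^\top w,\qquad v_j:=(E_t-\hat E_j)^\top w .$$

**Lemma 4.2 (Structure of an Epoch).** *Consider an epoch of layer $j$ that begins in round $t_0$ and ends in round $t_1$. Let $W$ be the sum of the row spaces of $B_t-B_{t-1}$ for $t_0<t\le t_1$. Then $\mathcal V_j$ can only shrink during the epoch, and at each of its failures*

$$d_j=\Pi_j(b_j+v_j),\qquad b_j\in W,\qquad\|b_j\|\le\Gamma+2,\qquad|\hat E_j|\le1,\qquad\|v_j\|\le2. \tag{6}$$

*Moreover, the vectors $z_j$ recorded during the epoch satisfy*

$$\sum z_jz_j^\top\preceq2\kappa I. \tag{7}$$

**Proof:** Only a refresh of index $j$ can enlarge $\mathcal V_j$, and such a refresh begins a new epoch.

The identity $A\Pi_j=(\hat B_j+\hat E_j)\Pi_j$ holds when the epoch begins. It survives a shrinking of $\mathcal V_j$. A refresh of lower index changes $A$ only on a subspace orthogonal to $\mathcal V_j$. Step 3 changes $A$ only on $\mathcal V_L$, by

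$$\gamma wd_L^\top=\gamma ww^\top(J_t-\hat B_L-\hat E_L)\Pi_L,$$

in agreement with (5). The identity therefore holds throughout the epoch, and it gives the formula for $d_j$.

If $\gamma>0$, then (5) replaces one row by a convex combination of rows, and $|\cdot|$ is the largest row length. Thus $|\hat E_j|\le1$ in both variants, and $b_j$ is a convex combination of vectors $(B_t-B_{t'})^\top w$ with $t_0\le t'\le t$. These vectors lie in $W$ and have length at most $\Gamma+2$. This proves (6).

All eigenvalues of $Y_j$ are below $\kappa$ before Step 2, so they never exceed $\kappa+1\le2\kappa$. The sum in (7) equals the value of $Y_j$ after the last recording of the epoch, plus the terms $\lambda pp^\top$ subtracted earlier in the epoch. Each such $p$ leaves $\mathcal V_j$ for the rest of the epoch. These vectors are therefore orthogonal to one another and to the range of that value of $Y_j$, which gives (7). □

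**Definition 4.3 (Charged Failures).** *A failure is charged to layer $j$ if $\|d_j\|\ge\eta$ and $z_j^\top b_j\ge\eta$. Let $n_c$ be the number of failures charged to at least one layer.*

If a failure is not charged to layer $j$, then

$$\|d_j\|\le\eta+\|\Pi_jv_j\|. \tag{8}$$

Indeed, either $\|d_j\|<\eta$, or $\|d_j\|=z_j^\top b_j+z_j^\top v_j$ with $z_j^\top b_j<\eta$.

**Lemma 4.4 (Number of Charged Failures).** *One has $n_c\le L\kappa\Lambda\cdot\mathrm{OPT}$, where*

$$\Lambda:=1296\,\eta^{-4}\log\big(72(\Gamma+2)^2\eta^{-4}\big).$$

**Proof:** Fix an epoch of layer $j$ and put $r=\dim W$. Suppose that $q\ge1$ of its failures are charged to $j$. Then $r\ge1$. Number these failures $k=1,\dots,q$, and write $z^k$, $b^k$, $v^k$ for their vectors $z_j$, $b_j/\|d_j\|$, $v_j/\|d_j\|$.

Since $\eta\le\|d_j\|\le z_j^\top b_j+2$, we obtain

$$(z^k)^\top b^k\ge\frac{\eta}{\eta+2}\ge\frac\eta3,\qquad\|b^k\|\le\frac{\Gamma+2}\eta,\qquad\|z^k-v^k\|\le\frac3\eta .$$

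For $i<k$, the vector $z^k$ lies in the layer as it was at failure $i$. Hence (6) gives $(z^k)^\top b^i=(z^k)^\top(z^i-v^i)$. Put

$$a_k:=\sum_{i<k}\big((z^k)^\top b^i\big)^2,\qquad\mu:=18\kappa/\eta^2.$$

By (7),

$$\sum_{k=1}^qa_k\le\sum_{i=1}^q2\kappa\|z^i-v^i\|^2\le\mu q. \tag{9}$$

Let $M_k:=\mu I+\sum_{i<k}b^i(b^i)^\top$. The Cauchy–Schwarz inequality yields

$$(b^k)^\top M_k^{-1}b^k\ge\frac{((z^k)^\top b^k)^2}{(z^k)^\top M_kz^k}\ge\frac{\eta^2}{9(\mu+a_k)} .$$

The function $a\mapsto\log\big(1+\eta^2/(9(\mu+a))\big)$ is convex and decreasing. With $\alpha:=\eta^2/(18\mu)\le1$, the determinant formula for rank-one updates, Jensen's inequality and (9) give

$$\log\det(M_{q+1}/\mu)=\sum_{k=1}^q\log\big(1+(b^k)^\top M_k^{-1}b^k\big)\ge q\log(1+\alpha)\ge\frac{q\alpha}2 .$$

All $b^k$ lie in $W$. The inequality between the arithmetic and geometric means therefore gives

$$\log\det(M_{q+1}/\mu)\le r\log\Big(1+\frac{q(\Gamma+2)^2}{\eta^2\mu r}\Big).$$

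Set $x=q\alpha/r$ and $D=18(\Gamma+2)^2\eta^{-4}$. Combining the two bounds, we obtain

$$\frac x2\le\log(1+Dx)\le\log(4D)+\frac x4,$$

where the last step uses the tangent of the logarithm at $4D$. Thus $q\le4r\log(4D)/\alpha=\kappa\Lambda r$.

The intervals $(t_0,t_1]$ of different epochs of one layer are disjoint. Their values of $r$ therefore sum to at most $\mathrm{OPT}$. Summation over the $L$ layers completes the proof. □

**Lemma 4.5 (Number of All Failures).** *For Variant A one has $n=n_c$. For Variant B one has $n\le6\eta^{-3}n_c$.*

**Proof:** Consider a failure that is charged to no layer, and put $g=E_t^\top w$. Then $\sum_j\|\Pi_jg\|^2=\|g\|^2\le1$. By (8) and $|\hat E_j|\le1$,

$$\|d_j\|\le1+\eta+\|\Pi_jg\|\qquad\text{for all } j. \tag{10}$$

For Variant A, the triangle inequality in $\mathbb R^L$ gives $\|d\|\le(1+\eta)\sqrt\ell+1\le C$. This contradicts (4), so every failure is charged.

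For Variant B put $\hat g=\hat E_L^\top w$ and $a=\|\Pi_Lg\|\le1$. Suppose that $\|\Pi_L(g-\hat g)\|\le a+\eta$. Then (8) gives $\|d_L\|\le2\eta+a$. Together with (10) for $j\le\ell$, this yields

$$\|d\|\le\sqrt{\ell(1+\eta)^2+4\eta^2}+1\le C,$$

again contradicting (4). An uncharged failure therefore satisfies

$$\|\Pi_L(g-\hat g)\|>a+\eta. \tag{11}$$

Consider the potential $\Psi:=\|\hat E_L\Pi_L\|_F^2$. The update (5) changes a single row, and

$$\|\Pi_L((1-\gamma)\hat g+\gamma g)\|^2=(1-\gamma)\|\Pi_L\hat g\|^2+\gamma a^2-\gamma(1-\gamma)\|\Pi_L(g-\hat g)\|^2 .$$

So no row correction raises $\Psi$ by more than $\gamma\le1/4$. Under (11), it lowers $\Psi$ by at least

$$\gamma\big[(1-\gamma)(a+\eta)^2-a^2\big]\ge\gamma(a+\eta)(\eta-2\gamma)\ge\frac{\eta^3}8 .$$

Initially $\Psi=0$, and shrinking $\mathcal V_L$ does not increase it. A refresh of index $L$ leaves $\Psi\le m$. By Lemma 4.1 there are at most $Ln/K^L$ such refreshes. Since $\Psi\ge0$,

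$$\frac{\eta^3}8(n-n_c)\le\frac{n_c}4+\frac{mLn}{K^L}\le\frac{n_c}4+\frac{\eta^3}{16}\,n .$$

Hence $n\le(2+4\eta^{-3})n_c\le6\eta^{-3}n_c$. □

**Theorem 4.6 (Upper Bounds).** *Let Assumption 2.4 hold, and let the norm and $C$ meet the requirements of the variant used. For every sequence of Jacobians and tests, the cost of Algorithm II is at most*

$$(3+\ell^2K)\,\ell\,\Lambda\cdot\mathrm{OPT}\qquad\text{for Variant A,}$$

$$6\eta^{-3}(3+L^2)\,LK\Lambda\cdot\mathrm{OPT}\qquad\text{for Variant B.}$$

*In particular, each round contains only finitely many failures.*

**Proof:** Combine Lemmas 4.1, 4.4 and 4.5. □

The algorithm is deterministic and the bounds hold for every sequence. They therefore also apply when later Jacobians depend on earlier approximations, as they do in an optimization run.

**Corollary 4.7 (Polylogarithmic Ratio).** *Let the norm be arbitrary, let Assumption 2.4 hold, and put $C=1+2\sqrt{\lceil\log_2N\rceil}$. Variant A with $\ell=\lceil\log_2N\rceil$ and $\eta=1$ has cost*

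$$O\big(\log^3N\,\log(\Gamma+2)\big)\cdot\mathrm{OPT} \tag{12}$$

*with an absolute constant.*

*Suppose instead that each round announces its own tolerance $\delta_t>0$, that admissibility means $|J_t-B_t|\le\delta_t$, and that the tests use $2C\delta_t$. Then a deterministic strategy attains the bound (12) multiplied by the number of distinct values of $\lceil\log_2\delta_t\rceil$. In this case $\Gamma$ refers to the smallest $\delta_t$.*

**Proof:** The first claim is Theorem 4.6 with $K=2$.

For the second, keep one copy of the algorithm and of $A$ for each value of $i=\lceil\log_2\delta_t\rceil$. Run it with $\delta=2^i$ on the rounds having that value. Since $\delta_t\le2^i<2\delta_t$, each failure is also a failure at the tolerance of that copy. An admissible sequence remains admissible on these rounds, and passing to a subsequence does not increase its total rank. □

We now return to Algorithm I. The iteration count follows the usual argument for composite problems, cf. [5]. The new part is the count of products.

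**Theorem 4.8 (Products Used by the SQP Method).** *Let $\nabla f$ have Lipschitz constant $L_f$, and let every $\nabla c_i$ have Lipschitz constant $L_c$. Suppose that $\beta\ge L_f+\nu L_c$ and that $\phi=f+\nu\theta$ satisfies $\Delta_\phi:=\phi(x_1)-\inf\phi<\infty$. For $\varepsilon>0$ choose $\tau=\varepsilon\beta/(9\nu\bar\beta)$, and use Algorithm II as in (12) with $\delta=\tau/C$.*

*Then Algorithm I stops after $T\le1+81\bar\beta^2\Delta_\phi/(4\beta\varepsilon^2)$ rounds. Its output satisfies $\|y\|_1\le\nu$, $y_{\mathcal I}\ge0$, and*

$$\|\nabla f(\hat x)+J(\hat x)^\top y\|\le\varepsilon,\qquad y^\top c(\hat x)\ge\nu\theta(\hat x)-\varepsilon^2/\beta .$$

*If $\|y\|_1<\nu$, then $\hat x$ is an approximate KKT point of (1), with*

$$\theta(\hat x)\le\frac{\varepsilon^2}{\nu\beta},\qquad\sum_i|y_ic_i(\hat x)|\le\frac{\varepsilon^2}\beta .$$

*The total number of products, including all tests, is at most*

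$$2T+O\big(\log^3N\,\log(\Gamma+2)\big)\cdot\mathrm{OPT}.$$

*Here $\mathrm{OPT}$ refers to the Jacobians at the generated iterates, and $\Gamma\delta=|J(x_1)-J_0|+L_c\Delta_\phi/(\nu\tau)$.*

**Proof:** By Theorem 4.6, every round produces a pair $(s,y)$ that passes both tests. Put $z=c(x_t)+As$. The subgradient $y$ satisfies $\|y\|_1\le\nu$, $y_{\mathcal I}\ge0$ and $y^\top z=\nu h(z)$. Therefore

$$\nu\theta(x_t)\ge y^\top c(x_t)=\nu h(z)+\nabla f(x_t)^\top s+s^\top H_ts .$$

The forward test gives

$$\|c(x_t+s)-z\|_\infty\le\tau\|s\|+\tfrac12L_c\|s\|^2. \tag{13}$$

Since $h$ has Lipschitz constant one in the maximum norm, it follows that

$$\phi(x_t+s)\le\phi(x_t)-\tfrac12\beta\|s\|^2+\nu\tau\|s\| .$$

A step that does not end the run thus lowers $\phi$ by at least $\nu\tau\|s\|\ge4\nu^2\tau^2/\beta$. This proves the bound on $T$. It also bounds the total length of these steps by $\Delta_\phi/(\nu\tau)$, which gives Assumption 2.4 with the stated $\Gamma$.

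At termination, the adjoint test yields

$$\|\nabla f(\hat x)+J(\hat x)^\top y\|\le(\bar\beta+\beta)\|s\|+\nu\tau\le\varepsilon .$$

The right-hand side of (13) is then at most $12\nu\tau^2/\beta\le\varepsilon^2/(2\nu\beta)$. Together with $y^\top z=\nu h(z)$, this gives the bound on $y^\top c(\hat x)$.

If $\|y\|_1<\nu$, then $\nu h(z)=y^\top z\le\|y\|_1h(z)$ forces $h(z)=0$, and hence $y_iz_i=0$ for all $i$. The two KKT estimates follow from (13).

Finally, at most $2T+n$ tests are passed, so (12) gives the count of products. □

## 5 Lower Bounds

In this section $|\cdot|$ is the maximum norm, $\delta=1$ and $J_0=0$.

The clairvoyant scheme can prepare for a jump of a whole block of the Jacobian by inserting its columns one at a time. A strategy can start to learn the block only after the jump. We arrange that, in each round with a test, some rows have recently jumped on $\ell+1$ different time scales.

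### 5.1 A family of hard runs

Choose integers $\ell\ge0$ and $K$, and a number $\zeta\in(0,\tfrac12]$. Put $L=\ell+1$ and $R=\lceil48L/\zeta\rceil$. We require

$$(1-\zeta)^2(1+\sqrt L)>C,\qquad K>R,\qquad60LK^Le^{-(K-1)\zeta^2/16}\le1, \tag{14}$$

as well as $N\ge2K^\ell$ and $m\ge K^L$. Let $S=\lfloor(K-1)/R\rfloor$, so that $S\ge K/(2R)$.

The run has *phases* $p=0,\dots,2K^\ell-1$ of $S$ rounds each. The first $2K^\ell$ columns carry the same labels as the phases. The $T:=SK^\ell$ rounds of the phases $p\ge K^\ell$ are *target rounds*. Each target round owns $R$ rows, so $RT\le K^L$ rows are used. All other rows and columns are zero.

For $p\ge K^\ell$ and $1\le j\le\ell$, put $p_j=K^{j-1}\lfloor p/K^{j-1}\rfloor$ and define the column blocks

$$I_0(p)=\{p\},\qquad I_j(p)=\{p_j-K^j,\dots,p_j-K^{j-1}-1\}.$$

Since $p=p_1\ge\dots\ge p_\ell\ge K^\ell$, these blocks are disjoint sets of valid labels. For $j\ge1$, block $j$ has $D_j:=K^{j-1}(K-1)$ columns.

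Draw a matrix $Z$ with independent entries as follows. A row owned by a round of phase $p$ has a uniform sign $\pm1$ on $I_0(p)$. On $I_j(p)$ with $j\ge1$ it has centered Gaussian entries of variance $(1-\zeta)/D_j$. Its other entries are zero.

The Jacobians uncover $Z$ block by block. Consider a row owned by round $t$ of phase $p$.

- Block $j\ge1$ is zero before phase $p_j-K^{j-1}$ and equals the block of $Z$ from the start of that phase on.
- Block $0$ is zero before round $t$ and equals the entry of $Z$ from round $t$ on.
- In round $t$ only, the whole row is multiplied by $\omega:=1+1/\sqrt L$.

There is one test in each target round $t$, and none in other rounds. After the strategy has fixed $A$, an index $i_t$ is drawn uniformly from the $R$ rows owned by $t$. The forward test is

$$s=(J_t-A)^\top e_{i_t},$$

where $e_i$ is the $i$th coordinate vector. Component $i_t$ of $(J_t-A)s$ equals $\|s\|^2$. So the test fails whenever row $i_t$ of $J_t-A$ is longer than $C$.

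Call $Z$ *regular* if every block of every row has length at most one. We use the standard bound that each of the events $\chi_D^2>(1+\zeta)D$ and $\chi_D^2<(1-\zeta)D$ has probability at most $e^{-D\zeta^2/8}$. By (14), $Z$ is regular with probability at least $59/60$.

**Lemma 5.1 (Cost of the Clairvoyant Scheme).** *If $Z$ is regular, then $\mathrm{OPT}\le2K^\ell$, and Assumption 2.4 holds with $\Gamma=1+\sqrt L$.*

**Proof:** During phase $p'$, let $B$ consist of columns $0,\dots,p'$ of $Z$, with zeros elsewhere. This costs at most one unit per phase.

Consider a row owned by round $t$. In an earlier round, of phase $p'$ say, the blocks lying entirely below $p'$ are present in both $B$ and the Jacobian. Those lying entirely above $p'$ are absent from both. The difference is therefore a part of the one block that contains $p'$, if there is one, and has length at most one.

In round $t$ the difference has length at most $(\omega-1)\sqrt L=1$, and afterwards it vanishes. Thus $B$ is admissible.

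Finally, each block of a Jacobian row is $0$, $1$ or $\omega$ times the block of $Z$. Any two Jacobians therefore differ by at most $\omega\sqrt L=1+\sqrt L$. □

### 5.2 The cost of an arbitrary strategy

We need the following property of a matrix $G$ with independent, identically distributed, centered Gaussian entries. Suppose that a bounded number of products $Gs$ and $G^\top w$ is observed, each vector being chosen from earlier observations and independent data. Let $Q$ and $Q'$ project onto the spans of the vectors $w$ and $s$, respectively. Conditionally on the observations, $G$ is distributed as

$$\text{a known matrix}+(I-Q)\,\tilde G\,(I-Q'), \tag{15}$$

where $\tilde G$ is an independent copy of $G$. If several independent matrices are observed in this way, their remainders are conditionally independent. Both statements follow by induction on the observations, because orthogonal components of an isotropic Gaussian vector are independent.

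**Lemma 5.2 (Cost of Any Strategy).** *For every randomized strategy, the cost $X$ on the run of Sect. 5.1 satisfies $\mathbb E[X\mid Z\text{ regular}]\ge T/12$.*

**Proof:** Modify the strategy so that, after $T$ products of its own, it evaluates no more and keeps $A$ fixed. Its cost $X'$ satisfies $X'\le2T$ and $X'\le2X$. It suffices to show

$$\mathbb EX'\ge T/5, \tag{16}$$

for then $2\,\mathbb E[X\,\mathbf 1_{\text{regular}}]\ge T/5-2T/60=T/6$. In proving (16) we may assume $\mathbb EX'\le T/4$.

*Rectangles.* For $j\ge1$, consider the rows owned by rounds of the $K^{j-1}$ phases with a common value of $p_j$. These rows share the block $I_j$. We call the corresponding Gaussian submatrix of $Z$ a rectangle of level $j$. It serves $SK^{j-1}$ target rounds.

Its *window* consists of the phases from $p_j-K^{j-1}$ to $p_j+K^{j-1}-1$. No Jacobian before the window depends on the rectangle, and all rounds that it serves lie in the window. Every phase lies in at most two windows of each level.

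*Queries.* Count each product of the strategy as one query. Count each test as two queries, namely $J_t^\top e_{i_t}$ and $J_ts$. The expected number of queries is at most $2T+T/4\le3T$.

We give the strategy additional information. A query discloses separately the product of each uncovered rectangle with the relevant part of the query vector. For an adjoint query, the known row factors $\omega$ are first absorbed into that vector. The signs of a target round are disclosed at the first query of that round. These data determine all answers, so (15) applies to the rectangles.

Let $q(\mathcal R)$ be the number of queries in the window of a rectangle $\mathcal R$. For each level,

$$\mathbb E\sum_{\mathcal R}q(\mathcal R)\le6T. \tag{17}$$

*Most tested rows are nearly unexplored.* Let $Q_{t,j}$ and $Q'_{t,j}$ be the projections in (15) for the rectangle of level $j$ that serves round $t$, taken just before $i_t$ is drawn. Define

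$$\sigma_t:=\sum_{j=1}^\ell\Big((Q_{t,j})_{i_ti_t}+\frac{\operatorname{rank}Q'_{t,j}}{D_j}\Big).$$

For a fixed rectangle $\mathcal R$, the projections $Q_{t,j}$ increase with $t$, and different rounds own different rows. Summing over the rounds that it serves gives

$$\sum_t\ \sum_{i\text{ owned by }t}(Q_{t,j})_{ii}\le q(\mathcal R),\qquad\sum_t\frac{\operatorname{rank}Q'_{t,j}}{D_j}\le\frac{S\,q(\mathcal R)}{K-1}\le\frac{q(\mathcal R)}R .$$

The index $i_t$ is uniform among $R$ rows and independent of the past. Hence (17) yields

$$\mathbb E\sum_t\sigma_t\le\frac{12\ell T}R\le\frac{\zeta T}4 .$$

Call a target round *blind* if $\sigma_t\le\zeta$ and the strategy evaluates no product in this round before the test. By Markov's inequality, the first condition is violated in at most $T/4$ rounds in expectation. The same holds for the second, since $\mathbb EX'\le T/4$. So the expected number of blind rounds is at least $T/2$.

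*A blind round is likely to fail.* Condition on the history of a blind round up to and including the draw of $i_t$. By (15), row $i_t$ of $J_t-A$ has the form $a+\omega\xi$. Here $a$ is known, and $\xi=(\xi_0,\dots,\xi_\ell)$ has the same distribution as $-\xi$. Moreover, $\xi_0=\pm1$, and for $j\ge1$ the number $\|\xi_j\|^2$ is distributed as

$$\frac{1-\zeta}{D_j}\,\big(1-(Q_{t,j})_{i_ti_t}\big)\,\chi^2_{D_j'},\qquad D_j':=D_j-\operatorname{rank}Q'_{t,j}\ge(1-\zeta)D_j .$$

By the tail bound and (14), with probability at least $59/60$ all these numbers are at least $(1-\zeta)^4$. In that event

$$\omega\|\xi\|\ge(1-\zeta)^2(1+\sqrt L)>C .$$

At least one of the vectors $a\pm\omega\xi$ has length at least $\omega\|\xi\|$. By symmetry, the test fails with conditional probability at least $59/120>2/5$. The expected number of failures is therefore at least $T/5$, which proves (16). □

Lemmas 5.1 and 5.2 together show that

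$$\rho(N,m,C,\Gamma)\ge\frac{T/12}{2K^\ell}=\frac S{24}\ge\frac K{48R}\qquad\text{for }\Gamma\ge1+\sqrt L. \tag{18}$$

**Theorem 5.3 (Optimal Competitive Ratio).** *Let $\ell\ge0$ be an integer and $1+\sqrt\ell<C<1+\sqrt{\ell+1}$. There are constants $\kappa_1,\kappa_2>0$, depending only on $C$, such that for all $N\ge2$, $m\ge1$ and $\Gamma\ge C+1$,*

$$\kappa_1F\le\rho(N,m,C,\Gamma)\le\kappa_2F\log\Gamma,\qquad F:=\min\big\{N^{1/\ell},\,m^{1/(\ell+1)}\big\}.$$

*The upper bound is attained by a deterministic strategy that evaluates products only with the current Jacobian.*

**Proof:** Choose $\eta\in(0,1]$ with $1+(1+\eta)\sqrt\ell+2\eta\le C$. By Theorem 4.6, Variant B has ratio $O(m^{1/(\ell+1)}\log\Gamma)$. For $\ell\ge1$, Variant A has ratio $O(N^{1/\ell}\log\Gamma)$. The constants depend only on $C$, and the better variant gives the upper bound.

For the lower bound, fix $\zeta$ so that the first inequality in (14) holds, and put $K=\lfloor F/2\rfloor$. If $F$ exceeds a constant depending on $C$, then all of (14) holds, and $N\ge2K^\ell$ and $m\ge K^L$. Also $1+\sqrt L\le C+1\le\Gamma$. So (18) gives the claim.

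For smaller $F$ it suffices to show $\rho\ge1/2$. Let $J_1$ have a single nonzero entry $\pm(C+1)$ with a random sign, and test its coordinate direction. Then $\mathrm{OPT}=1$, while any strategy either evaluates a product or fails with probability at least $1/2$. □

The bound (18) also shows that the tolerance in Corollary 4.7 is close to the smallest one that permits a polylogarithmic ratio. Let $m=N$, $C\ge1$, $C^2=o(\log N/\log\log N)$ and $\Gamma=2C+2$. Take

$$\zeta=\tfrac14,\qquad L=\lceil4C^2\rceil,\qquad K=\lfloor(N/2)^{1/L}\rfloor.$$

Then $K$ grows faster than every power of $\log N$, while $R=O(\log N)$. Condition (14) holds for large $N$, so $\rho$ also grows faster than every power of $\log N$.

## 6 Conclusions and Outlook

We have determined, up to a logarithm of the Jacobian variation, how closely a model improvement strategy can approach the best clairvoyant low-rank scheme when the constraints are tested in the maximum norm. The exponent of the dimension is a step function of the tolerance factor $C$, with jumps at $1+\sqrt\ell$. A factor $C$ of order $\sqrt{\log N}$ gives a polylogarithmic ratio for any norm on the constraints, including the mixed norm that arises from the tests in [15]. With an additional adjoint test, the same algorithm supports an SQP method whose termination does not require an exact model.

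Several questions remain open. We have not determined the ratio at the thresholds themselves, nor whether the factor $\log\Gamma$ is necessary. The lower bound is specific to the maximum norm, and other norms may allow smaller ratios. Our constants are large and the analysis counts only products, so numerical experiments are needed to find out how many layers pay off on problems such as periodic adsorption processes.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*, 2011.

[2] M. Bădoiu and K.L. Clarkson. Smaller core-sets for balls. *Proc. SODA*, 2003.

[3] J.L. Bentley and J.B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1:301–358, 1980.

[4] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. *Proc. FOCS*, 2023. arXiv:2304.01889.

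[5] C. Cartis, N. Gould, and Ph. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 21:1721–1739, 2011.

[6] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37:455–466, 2013.

[7] N. Doikov, E.M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *Proc. ICML*, 2023. arXiv:2212.00781.

[8] M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. *Proc. STOC*, 1989.

[9] M. Ghashami, J.M. Phillips, and F. Li. Continuous matrix approximation on distributed data. *Proc. VLDB Endow.*, 7(10), 2014.

[10] A. Griewank and A. Walther. On constrained optimization by adjoint-based quasi-Newton methods. *Optim. Methods Softw.*, 17:869–889, 2002.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

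[12] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[13] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. STOC*, 2018.

[14] D.D. Sleator and R.E. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28(2):202–208, 1985.

[15] A. Walther and L. Biegler. On an inexact trust-region SQP-filter method for constrained nonlinear optimization. Preprint, October 2014. Published in *Comput. Optim. Appl.*, 63, 2016.

[16] D.P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

[17] K. Yi and Q. Zhang. Multidimensional online tracking. *ACM Trans. Algorithms*, 8(2), 2012.
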